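\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\vp}{\varepsilon}
\newcommand{\vpi}{\varphi}

\begin{document}

\title{An exact transform of Pearson's correlation statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pinelis showed that, given a correlation-parametrized model and a significance level $\al$, a suitable transform of Pearson's statistic $R$ removes the term of order $n^{-1/2}$ from the error of the normal approximation at the critical value. It is shown here that a transform depending also on the sample size $n$ can remove the entire error, simultaneously for all values of the correlation coefficient $\rho$. For models that vary continuously with $\rho$ and have finite fourth moments and positive densities, a necessary and sufficient condition for this is given. It holds on every compact range of $\rho$ for all large $n$. Without densities, the error can be made exponentially small unless the distribution is purely atomic. Under locally uniform Edgeworth expansions, the exact transforms have an asymptotic expansion whose first term is Pinelis's transform. In the bivariate normal model, a unique exact transform on the whole interval $(-1,1)$ exists for every $n\ge3$ and every $\al<1-1/\sqrt2$, whereas no smooth transform free of $n$ has error $o(1/n)$ for all $\rho$. In the discrete SquareV model we attain the error $O(1/n)$, whereas no smooth transform free of $n$ attains $o(n^{-1/2})$.
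\end{abstract}

\tableofcontents

\section{Introduction}\label{intro}

Inference about a correlation coefficient $\rho$ is often based on an increasing function $\psi(R)$ of Pearson's statistic $R$, the best known example being Fisher's $R_F:=\tanh^{-1}R$; see \cite{fisher,hotelling}. Suppose that the distribution $\P_\rho$ of an observation is determined by $\rho$, and let $\si(\rho)^2/n$ be the asymptotic variance of $R$ for the sample size $n$. The delta method prescribes comparing
\begin{equation}\label{tau}
\tau_{\psi,n}:=\frac{\psi(R)-\psi(\rho)}{\psi'(\rho)\si(\rho)/\sqrt n}
\end{equation}
with $z:=\Phi^{-1}(1-\al)$. Here $\al$ is the significance level and $\Phi$ is the standard normal distribution function, with density $\vpi$. The error so committed is
\[
\Err_n(\psi,\rho):=\P_\rho(\tau_{\psi,n}>z)-\al .
\]

Typically this error is of order $n^{-1/2}$. Pinelis \cite[Theorem~3.1]{pinelis} found a transform $\Psi_\al$, the solution of a second-order differential equation, for which the Edgeworth term of that order is zero for every $\rho$. Under Cram\'er's condition this gives $\Err_n(\Psi_\al,\rho)=o(n^{-1/2})$ with six finite moments, and $O(1/n)$ with eight.

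Other known refinements also stop at a finite order. Konishi \cite{konishi} and Hall \cite{hall} combine a transformation with a bias correction to remove the $n^{-1/2}$ term. For the bivariate normal (BVN) model, Winterbottom \cite{winter} uses longer expansions, and Vrbik \cite{vrbik} reaches the accuracy $O(n^{-3/2})$ by correcting for the mean, variance and kurtosis of $R_F$. For a single null hypothesis, Lafontaine and White \cite{LW} showed how freely a Wald statistic can be changed by reparametrization, and Phillips and Park \cite{PP} used Edgeworth expansions to choose the parametrization.

In this paper we keep the statistic \eqref{tau} and the critical value $z$, let $\psi$ depend on $n$, and solve the equation
\begin{equation}\label{exact}
\Err_n(\psi,\rho)=0\quad\text{for all }\rho .
\end{equation}
For one value of $\rho$ this is trivial, and the resulting test is the classical one based on a quantile of $R$. The problem is to make a single function $\psi$ serve all $\rho$. Our main result, Theorem~\ref{th:main}, shows that for continuous models with positive densities this can be done if and only if $\P_\rho(R>\rho)>\al$ for all $\rho$ in the range considered. On a compact range, this condition holds for all large $n$. In any continuous model, the same condition lets one transform come arbitrarily close to the accuracy of the best critical values chosen separately for each $\rho$. In particular, under Cram\'er's condition the rate $o(n^{-1/2})$ improves to $O(e^{-cn})$, and four moments suffice in place of six.

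We shall also see that $\Psi_\al$ is the first term of an expansion of the exact transform, whose partial sums give computable transforms of any prescribed order of accuracy. The dependence on $n$ cannot be avoided. In the BVN model the error of $\Psi_\al$ is of order exactly $1/n$, and no fixed $C^2$ transform has a better order. In the SquareV model of \cite{pinelis}, Cram\'er's condition fails, and every fixed $C^2$ transform, including $\Psi_\al$, leaves an oscillating error of order $n^{-1/2}$. Our transforms reduce it to $O(1/n)$.

Section~\ref{equation} treats the functional-differential equation behind \eqref{exact}. Section~\ref{general} applies it to Pearson's statistic in general models. The BVN and SquareV models are the subjects of Sections~\ref{BVN} and~\ref{square}, and Section~\ref{concl} sums up.

\section{A linear equation with an advanced argument}\label{equation}

Let $J=(a,b)$ be an open interval. Let $q\colon J\to J$ and $s\colon J\to(0,\infty)$ be continuous, with $q(x)>x$ for all $x$. Consider the equation
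\begin{equation}\label{FDE}
\psi(q(x))-\psi(x)=s(x)\psi'(x),\qquad x\in J.
\end{equation}
After a reversal of time this is a delay equation of a well-studied type; see e.g.\ Dibl\'{\i}k \cite{diblik}. We need an increasing solution on all of $J$, so there is no initial segment to start from. The two lemmas below adapt the usual compactness and Harnack arguments for positive harmonic functions.

\begin{lemma}\label{lem:exist}
Equation \eqref{FDE} has a solution $\psi\in C^1(J)$ with $\psi'>0$ on $J$.
\end{lemma}

\begin{proof}
Fix $x_0\in J$ and let $x_0<b_m\uparrow b$. Put $u_m:=1$ on $(b_m,b)$, and define $u_m$ on $(a,b_m]$ by the Volterra equation
\begin{equation}\label{volterra}
s(x)u_m(x)=\int_x^{q(x)}u_m(t)\,dt .
\end{equation}
On each interval $[c,b_m]$ the $j$th term of its Neumann series is $O(C^j/j!)$ for some $C$. So $u_m$ exists and is continuous and nonnegative on $(a,b_m]$. It has no zeros, since \eqref{volterra} would fail at the largest one. Rescale so that $u_m(x_0)=1$, and let $\psi_m(x):=\int_{x_0}^xu_m$.

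Let $c$ be the supremum of those $x>x_0$ for which the sequence $(\psi_m(x))$ is bounded. As $\psi_m(q(x_0))=s(x_0)$, we have $c>x_0$. Suppose that $c<b$. By continuity, there are $x_0<c_1<c_2<c<c_3$ with $q\ge c_3$ on $[c_1,c_2]$. For large $m$, choose $x_m\in[c_1,c_2]$ with $u_m(x_m)\le\psi_m(c_2)/(c_2-c_1)$. Then
\[
\psi_m(c_3)\le\psi_m(q(x_m))=\psi_m(x_m)+s(x_m)u_m(x_m)
\]
is bounded, a contradiction. So $c=b$. On any interval $[c',x_0]\subset J$, \eqref{volterra} now gives $u_m(x)\le C(1+\int_x^{x_0}u_m)$, and Gronwall's inequality bounds $u_m$ there.

Thus $\psi_m$ is locally bounded uniformly in large $m$, and by \eqref{volterra} so is $u_m$. By the Arzel\`a--Ascoli theorem, a subsequence of $(\psi_m)$ converges locally uniformly to some $\psi$. Along it, $u_m\to u:=(\psi\circ q-\psi)/s$ locally uniformly. Hence $\psi'=u\ge0$, $u(x_0)=1$, and \eqref{FDE} holds.

Suppose that $u(x_1)=0$. Whenever $u(x)=0$, the function $u$ vanishes on $[x,q(x)]$, so by continuity $u=0$ on $[x_1,b)$. Then $s(x)u(x)\le\int_x^{x_1}u$ for $x<x_1$, and Gronwall's inequality gives $u\equiv0$. This contradicts $u(x_0)=1$.
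\end{proof}

The next lemma will yield uniqueness and stability. Fix $\ga\in(0,1)$, and let $N:=\lceil5/\ga\rceil$ and $\ell\ge2N+1$. For $x\in[0,\ell-1]$ let $Kf(x):=\int\ka(x,t)f(t)\,dt$, where $\ka$ is measurable and
\begin{equation}\label{kernel}
\ga\,1_{[x,x+\ga]}(t)\le\ka(x,t)\le\ga^{-1}1_{[x,x+1]}(t).
\end{equation}

\begin{lemma}\label{lem:stab}
There are $c,C>0$, depending only on $\ga$, such that the following holds for every positive continuous function $w$ on $[0,\ell]$.
\begin{itemize}
\item[(i)] If $Kw=w$ on $[0,\ell-1]$, then $\max_{[y-1,y]}w\le C\min_{[y-1,y]}w$ for $1\le y\le\ell-N$.
\item[(ii)] If $K1=1$ and $|Kw-w|\le\eta w$ on $[0,\ell-1]$, where $\eta\ell\le c$, then
\[
\frac{\max_{[0,y]}w}{\min_{[0,y]}w}\le1+C\big(\eta\ell+e^{-c(\ell-y)}\big)\quad\text{for }1\le y\le\ell-2N.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The $N$-fold convolution of $\ga1_{[0,\ga]}$ is continuous and positive on $(0,N\ga)$, so it is at least some $c_0>0$ on $[1,4]$. Hence, if $f\ge0$ on $[y-1,y+N]\subseteq[0,\ell]$, then
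\begin{equation}\label{minor}
K^Nf(x)\ge c_0\int_{y+1}^{y+3}f\quad\text{for }x\in[y-1,y].
\end{equation}

(i) Let $A:=\int_{y+1}^{y+3}w$. By \eqref{minor}, $w\ge c_0A$ on $[y-1,y]$. On $[y-1,y+1]$ we have $w(x)\le\ga^{-1}(A+\int_x^{y+1}w)$, whence $w\le\ga^{-1}e^{2/\ga}A$ there.

(ii) Let $M(y)$ and $m(y)$ be the maximum and minimum of $w$ on $[0,y]$. Put $\mu:=\ga^3/2$ and $\de:=\eta\ell/\mu$. Since $\int(t-x)\ka(x,t)\,dt\ge\mu$, both functions $g(x):=\pm w(x)+\eta M(y)x/\mu$ satisfy $g\le Kg$ on $[0,y-1]$. So the largest maximizer of $g$ on $[0,y]$ lies in $(y-1,y]$. This gives
\begin{equation}\label{maxpr}
M(y)\le\max_{[y-1,y]}w+\de M(y),\qquad m(y)\ge\min_{[y-1,y]}w-\de M(y).
\end{equation}
For $\eta\le1/2$, part (i) applies to the kernel $\ka(x,t)w(x)/Kw(x)$, with $\ga/2$ in place of $\ga$. Together with \eqref{maxpr}, it shows that $M(\ell')\le Cm(\ell')$ for $\ell':=\ell-2N$, if $\de$ is small enough. We may therefore assume that $1\le w\le C$ on $[0,\ell']$.

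Let $\omega:=M-m$ and $1\le y\le\ell'-N$, and apply \eqref{minor} to $f:=w-m(y+N)$. We have $|K^Nf-f|\le C\eta$ on $[y-1,y]$. Also, $\int_{y+1}^{y+3}f\ge\ga Kf(x)\ge\ga f(x)-C\eta$ for $x\in[y+1,y+2]$. So, by \eqref{maxpr},
\[
m(y)-m(y+N)\ge c_0\ga\big(M(y+2)-m(y+N)\big)-C\de\ge c_0\ga\,\omega(y)-C\de .
\]
The left side is at most $\omega(y+N)-\omega(y)$. Hence $(1+c_0\ga)\omega(y)\le\omega(y+N)+C\de$. Iterating, we get $\omega(y)\le C(\de+e^{-c(\ell-y)})$ for $1\le y\le\ell'$.
\end{proof}

\section{Exact transforms of the Pearson statistic and their asymptotics}\label{general}

Let $(Y_1,Z_1),\dots,(Y_n,Z_n)$ be independent copies of a pair $(Y,Z)$ whose distribution $\P_\rho$ has correlation coefficient $\rho\in(-1,1)$. For $a\in\R^2$ and $v\in\R^5$, let
\begin{gather*}
V(a):=(a_1,a_2,a_1^2,a_2^2,a_1a_2),\\
S_1:=v_3-v_1^2/n,\qquad S_2:=v_4-v_2^2/n,\qquad S_{12}:=v_5-v_1v_2/n .
\end{gather*}
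Then $R$ is the value of $S_{12}/\sqrt{S_1S_2}$ at $v=\sum_iV(Y_i,Z_i)$; we put $R:=0$ if $S_1S_2=0$. With $\tilde Y,\tilde Z$ the standardized versions of $Y,Z$,
\[
\si^2=\si(\rho)^2=\E_\rho\big(\tilde Y\tilde Z-\tfrac\rho2(\tilde Y^2+\tilde Z^2)\big)^2 .
\]
As in \cite{pinelis}, we assume that $\si>0$. We call the model $(\P_\rho)$ \emph{continuous} if $\P_\rho$ is continuous in $\rho$ in total variation and $\E_\rho(Y^4+Z^4)$ is finite and continuous in $\rho$. All models below are continuous. We say that the model has \emph{positive densities} if each $\P_\rho$ is equivalent to the Lebesgue measure on some connected open set $O_\rho\subseteq\R^2$.

A \emph{transform} is a function $\psi\in C^1(-1,1)$ with $\psi'>0$, normalized by $\psi(0)=0$ and $\psi'(0)=1$. The normalization does not affect \eqref{tau}. We let $\tau_{\psi,n}:=\pm\infty$ when $R=\pm1$, as for Fisher's transform. A transform is \emph{exact on} a set $I$ if $\Err_n(\psi,\rho)=0$ for all $\rho\in I$. Except in Remark~\ref{rem:other}, we take $\al\in(0,1/2)$, so that $z>0$. We write $\vp:=n^{-1/2}$.

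\subsection{Existence}

Let $G_\rho(r):=\P_\rho(R>r)$ and
\[
d_n(\rho):=\inf_{-1<r<1}|G_\rho(r)-\al| .
\]
This is the error left when the critical value for $R$ is chosen in the best way for the given $\rho$. By continuity in total variation, $G_\rho(r)$ and $d_n(\rho)$ are continuous in $\rho$.

The event $\{\tau_{\psi,n}>z\}$ equals $\{R>q(\rho)\}$ if there is a number $q(\rho)\in(\rho,1)$ with
\begin{equation}\label{key}
\psi(q(\rho))-\psi(\rho)=\vp z\si(\rho)\psi'(\rho).
\end{equation}
Otherwise it equals $\{R=1\}$, which has probability $G_\rho(1-)$. In both cases $|\Err_n(\psi,\rho)|\ge d_n(\rho)$.

If $\rho_n\to\rho\in(-1,1)$, then $Y^4+Z^4$ is uniformly integrable under $(\P_{\rho_n})$. So $\si$ is continuous. Moreover, by Lindeberg's theorem and the delta method,
\begin{equation}\label{CLT}
\sqrt n\,(R-\rho_n)/\si(\rho_n)\ \text{ converges in law to $N(0,1)$ under }\P_{\rho_n}.
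\end{equation}

Let $I$ be either $(-1,1)$ or a compact subinterval. Any continuous function $q$ on $I$ with $\rho<q(\rho)<1$ extends to $(-1,1)$ with the same properties. Lemma~\ref{lem:exist} then provides a transform satisfying \eqref{key}. Thus \emph{every such curve of critical values comes from a transform}, and it remains to choose the curve. The relevant condition is
\begin{equation}\label{cond}
\P_\rho(R>\rho)>\al\quad\text{for all }\rho\in I.
\end{equation}
By \eqref{CLT}, it holds for each compact $I$ once $n$ is large enough.

\medskip\noindent\emph{Arbitrary continuous models.}
Assume \eqref{cond} and take $\de>0$. For $\rho\in I$, let
\[
C_\rho:=\{r\in(\rho,1)\colon|G_\rho(r)-\al|<d_n(\rho)+\de\}.
\]
The function $G_\rho$ is nonincreasing and right-continuous, and $G_\rho(\rho)>\al$. So $C_\rho$ is a nonempty interval. Each $r\in C_\rho$ also lies in $C_{\rho'}$ for all $\rho'\in I$ near $\rho$. Gluing such locally constant choices by a partition of unity, we get a continuous $q$ with $q(\rho)\in C_\rho$ on $I$. The corresponding transform has $|\Err_n|\le d_n+\de$ on $I$.

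\medskip\noindent\emph{Models with positive densities.}
Let $n\ge3$. For each $r$, the polynomial $S_{12}^2-r^2S_1S_2$ in the observations is not identically zero, so $R$ has no atoms. The set $\{S_1S_2=0\}\subset\R^{2n}$ is a union of two subspaces of codimension $n-1\ge2$, so its removal leaves $O_\rho^n$ connected. Hence the support of $R$ is an interval, and the equation $G_\rho(r)=\al$ has a unique root $q_n(\rho)\in(-1,1)$.

This root is continuous in $\rho$, because inequalities $G_\rho(r_1)>\al>G_\rho(r_2)$ persist under small changes of $\rho$. A transform is exact on $I$ if and only if it satisfies \eqref{key} on $I$ with $q=q_n$. So an exact transform exists if and only if $q_n(\rho)>\rho$ on $I$, which is \eqref{cond}.

\medskip\noindent\emph{The size of $d_n$.}
Fix $\rho$ in any continuous model, and let $r_n:=\inf\{r\colon G_\rho(r)\le\al\}$. By \eqref{CLT}, $r_n=\rho+\vp(z\si+o(1))$, so that $0<|r_n|<1$ for large $n$. Since $G_\rho(r_n)\le\al\le G_\rho(r_n-)$, we have for such $n$
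\begin{equation}\label{atom}
d_n(\rho)\le\sup_{0<|r|<1}\P_\rho(R=r).
\end{equation}

\begin{lemma}\label{lem:atom}
If $\P_\rho$ is not purely atomic, then the right side of \eqref{atom} is $O(e^{-cn})$ for some $c=c(\rho)>0$.
\end{lemma}

\begin{proof}
Let $\nu$ be the nonatomic part of $\P_\rho$. Descending chains of algebraic sets terminate, so there is a minimal algebraic set $A\subseteq\R^2$ with $p:=\nu(A)>0$. This set is infinite. Let $\mu:=\nu(\cdot\cap A)/p$. By minimality, a polynomial either vanishes on $A$ or is nonzero $\mu$-almost everywhere. By Fubini's theorem, applied one point at a time, the same is true for $A^4$ and $\mu^{\otimes4}$.

Write $\P_\rho$ as a mixture in which $\mu$ has weight $p$. Outside an event of probability $O(e^{-cn})$, at least four observations are drawn from $\mu$. Condition on the mixture labels and on all the observations except the first four of these. It is enough to show that, for $0<|r|<1$, the event $R=r$ then has conditional probability zero.

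Suppose not, and let $F:=S_{12}^2-r^2S_1S_2$, a polynomial in $v$ of degree at most $4$. Then $F$ vanishes on $v^0+V(A)+V(A)+V(A)+V(A)$, where $v^0$ is the contribution of the fixed observations. Choose an affine basis $v^{(0)},\dots,v^{(d)}$ of the affine hull of $V(A)$ inside $V(A)$, and let $E$ be the direction space of this hull. The polynomial
\[
(m_1,\dots,m_d)\mapsto F\Big(v^0+4v^{(0)}+\sum_jm_j(v^{(j)}-v^{(0)})\Big)
\]
vanishes at all nonnegative integer points with $\sum m_j\le4$. By Newton's interpolation formula it is zero. So there is a point $v$ with $S_1S_2>0$ such that $F=0$ on $v+E$. At this point $S_{12}\ne0$.

If $e\in E$ and $e_1=e_2=0$, then the identity $F(v+\lambda e)=0$ reads
\[
(1+\lambda e_5/S_{12})^2=(1+\lambda e_3/S_1)(1+\lambda e_4/S_2)\quad\text{for all }\lambda .
\]
Hence $e$ is a multiple of $(0,0,S_1,S_2,S_{12})$. It follows that $\dim E\le3$. Since $r^2\ne1$, it also follows that $E$ contains no vector $(0,0,b_1^2,b_2^2,b_1b_2)$ with $b\ne0$.

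If $A$ has three points on a line with direction $b$, then the second divided difference of $V$ at these points is such a vector, a contradiction. Otherwise take five points of $A$. For each of them, some pair of lines covers the other four and misses it. Quadratic polynomials are affine functions of $V$, so the five images under $V$ are affinely independent. Then $\dim E\ge4$, again a contradiction.
\end{proof}

Finally, choose compact intervals $I_n\uparrow(-1,1)$ so slowly that \eqref{cond} holds on $I_n$ for all large $n$, and apply the above constructions with $I=I_n$ and $\de=e^{-n}$. We have proved our main result.

\begin{theorem}\label{th:main}
Take any continuous model and any $\al\in(0,1/2)$. Let $I$ be $(-1,1)$ or a compact subinterval.
\begin{itemize}
\item[(i)] If the model has positive densities and $n\ge3$, then a transform $\psi$ with
\[
\P_\rho(\tau_{\psi,n}>z)=\al\quad\text{for all }\rho\in I
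\]
exists if and only if \eqref{cond} holds. In particular, there are transforms $\psi_n$ that are exact on any given compact subinterval of $(-1,1)$ for all large $n$.
\item[(ii)] In general, every transform has $|\Err_n(\psi,\rho)|\ge d_n(\rho)$. If \eqref{cond} holds, then for each $\de>0$ there is a transform with $|\Err_n(\psi,\rho)|\le d_n(\rho)+\de$ for all $\rho\in I$.
\item[(iii)] There are transforms $\psi_n$ such that $|\Err_n(\psi_n,\rho)|\le d_n(\rho)+e^{-n}$ on any given compact subinterval for all large $n$. For them,
\[
\Err_n(\psi_n,\rho)=O(e^{-c(\rho)n})\quad\text{with }c(\rho)>0
\]
at every $\rho$ for which $\P_\rho$ is not purely atomic.
\end{itemize}
\end{theorem}

The characteristic function of a purely atomic distribution is almost periodic. So the exponential bound applies whenever $V(Y,Z)$ satisfies Cram\'er's condition, on which the expansion used in \cite{pinelis} rests.

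\begin{remark}\label{rem:other}
For $\al\in(1/2,1)$ one needs $q(\rho)<\rho$ in \eqref{key}. Lemma~\ref{lem:exist} covers this case after the reflection $x\mapsto-x$. Theorem~\ref{th:main} and its proof carry over, with \eqref{cond} replaced by $\P_\rho(R\ge\rho)<\al$. For $\al=1/2$ the error does not depend on $\psi$.
\end{remark}

\subsection{Asymptotic expansion}

To relate exact transforms to $\Psi_\al$, fix an integer $k\ge0$ and suppose that $T_n:=(R-\rho)/(\vp\si)$ satisfies
\begin{equation}\label{edge}
\begin{gathered}
\P_\rho(T_n\le t)=F_\vp(\rho,t)+O(\vp^{k+2}),\\
F_\vp(\rho,t):=\Phi(t)+\vpi(t)\sum_{j=1}^{k+1}\vp^jp_j(\rho,t),
\end{gathered}
\end{equation}
locally uniformly in $t$, where $\si$ and the $p_j$ are $C^\infty$ functions. By Bhattacharya and Ghosh \cite[Theorem~2]{BG}, this is so for each $\rho$ if $V(Y,Z)$ satisfies Cram\'er's condition and its moments of orders up to $k+4$ are finite and smooth in $\rho$. Where local uniformity in $\rho$ is needed, we state it as an assumption. It is verified for the BVN model in Section~\ref{BVN}.

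By the implicit function theorem, the equation $F_\vp(\rho,t)=1-\al$ has a root $t_\vp(\rho)$ that is smooth in $(\vp,\rho)$ near $\vp=0$, with $t_\vp(\rho)=z-\vp p_1(\rho,z)+O(\vp^2)$. For smooth functions $g_0,\dots,g_k$ vanishing at $0$, put
\[
v_\vp:=\exp\sum_{j=0}^k\vp^jg_j,\qquad\psi_n^{[k]}(\rho):=\int_0^\rho v_\vp,\qquad H_\vp(\rho,t):=\int_0^t\frac{v_\vp(\rho+\vp\si y)}{v_\vp(\rho)}\,dy .
\]
For $\psi=\psi_n^{[k]}$ and $|R|<1$ we have $\tau_{\psi,n}=H_\vp(\rho,T_n)$.

Expand $H_\vp(\rho,t_\vp(\rho))$ in powers of $\vp$. The constant term is $z$. The function $g_j$ first enters the integrand through the term $\vp^{j+1}\si yg_j'(\rho)$. So, for $j\le k$, the coefficient of $\vp^{j+1}$ has the form $\frac12\si z^2g_j'+Q_j$, where $Q_j$ is a smooth function of $\rho$ determined by the model and $g_0,\dots,g_{j-1}$. Define recursively
\begin{equation}\label{rec}
g_j(\rho):=-\frac2{z^2}\int_0^\rho\frac{Q_j(r)}{\si(r)}\,dr .
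\end{equation}
Since $Q_0=-p_1(\cdot,z)$, the first step is the equation $\psi''/\psi'=2p_1(\cdot,z)/(\si z^2)$ of \cite{pinelis}. That is, $\psi_n^{[0]}=\Psi_\al$.

Now $H_\vp(\rho,t_\vp)=z+O(\vp^{k+2})$ and $\partial_tH_\vp=1+O(\vp)$, locally uniformly. So the root of $H_\vp(\rho,t)=z$ is $t_\vp+O(\vp^{k+2})$, and \eqref{edge} gives $\Err_n(\psi_n^{[k]},\rho)=O(\vp^{k+2})$.

Conversely, suppose that \eqref{edge} is locally uniform in $\rho$, and let $\psi_n$ be any transforms with $\Err_n(\psi_n,\rho)=O(\vp^{k+2})$ locally uniformly. Fix $0<a<b<1$. Since $G_\rho$ is monotone and $\partial_tF_\vp$ is bounded away from $0$ near $t=z$, for large $n$ the transform $\psi_n$ satisfies \eqref{key} on $[-b,b]$ with
\[
q(\rho)=\rho+\vp\si t^*(\rho),\qquad t^*=t_\vp+O(\vp^{k+2}).
\]
Let $w:=\psi_n'/v_\vp$, and let $Kw(\rho)$ be the average of $w$ over $[\rho,q(\rho)]$ with the weight $v_\vp$. Then \eqref{key} becomes
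\[
w(\rho)=\frac{H_\vp(\rho,t^*(\rho))}z\,Kw(\rho)=\big(1+O(\vp^{k+2})\big)Kw(\rho).
\]
Measure length on $[-b,b]$ in units of $2\vp z\max_{[-b,b]}\si$. Then \eqref{kernel} holds with some $\ga$ free of $n$, the length $\ell$ is of order $1/\vp$, and $\eta=O(\vp^{k+2})$. As $w(0)=1$, Lemma~\ref{lem:stab}(ii) gives $\ln w=O(\vp^{k+1}+e^{-c/\vp})$ on $[-a,a]$. This proves the following.

\begin{theorem}\label{th:exp}
If \eqref{edge} holds, then $\Err_n(\psi_n^{[k]},\rho)=O(n^{-(k+2)/2})$ for all $\rho$. If \eqref{edge} is locally uniform in $\rho$, then so is this bound. In that case all transforms $\psi_n$ with locally uniform error $O(n^{-(k+2)/2})$, in particular the exact ones of Theorem~\ref{th:main}(i), satisfy
\begin{equation}\label{series}
\ln\psi_n'=\ln\Psi_\al'+\sum_{j=1}^kn^{-j/2}g_j+O(n^{-(k+1)/2})
\end{equation}
locally uniformly on $(-1,1)$, with the $g_j$ given by \eqref{rec}.
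\end{theorem}

\section{Bivariate normal model (BVN)}\label{BVN}

This model is continuous and has positive densities, and $\si=1-\rho^2$. We work on Fisher's scale: with $\rho=\tanh x$ and $f:=\psi\circ\tanh$,
\[
\tau_{\psi,n}=\frac{f(R_F)-f(x)}{\vp f'(x)} .
\]
For $n\ge3$ one has the classical representation (see Ruben \cite{ruben})
\begin{equation}\label{rep}
\sinh R_F=\frac R{\sqrt{1-R^2}}\overset{D}=\frac{\xi+\chi_{n-1}\sinh x}{\chi_{n-2}},
\end{equation}
where $\xi$ is standard normal, $\chi_m$ has the chi distribution with $m$ degrees of freedom, and the three variables are independent.

\subsection{The exact transform in the BVN model}

Let $D:=\chi_{n-1}-\chi_{n-2}$. By \eqref{rep}, $\P_\rho(R>\rho)=\E\Phi(D\sinh x)$. If $h_m$ is the density of $\chi_m$, then $h_{n-1}(y)/h_{n-2}(y)$ is proportional to $y$. So the density $h$ of $D$ satisfies, for $t>0$,
\[
h(t)-h(-t)=\int_0^\infty\big[h_{n-1}(y+t)h_{n-2}(y)-h_{n-1}(y)h_{n-2}(y+t)\big]\,dy>0 .
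\]
Hence $\frac d{d\theta}\E\Phi(\theta D)=\E D\vpi(\theta D)>0$. Thus $\P_\rho(R>\rho)$ is strictly increasing in $\rho$, with infimum
\[
\al_n^*:=\P(\chi_{n-1}<\chi_{n-2}).
\]
Condition \eqref{cond} for $I=(-1,1)$ therefore means that $\al\le\al_n^*$.

From the beta distribution of $\chi_{n-1}^2/(\chi_{n-1}^2+\chi_{n-2}^2)$ we get
\[
\frac{\al_n^*}{1-\al_n^*}=\frac{\int_0^1\sqrt{1-y}\,(1-y^2)^{(n-4)/2}\,dy}{\int_0^1\sqrt{1+y}\,(1-y^2)^{(n-4)/2}\,dy}.
\]
For $n=3$ the ratio is $\sqrt2-1$. As $n$ grows, the distribution on $(0,1)$ with density proportional to $(1-y^2)^{(n-4)/2}$ decreases stochastically to the point mass at $0$. So $\al_n^*$ increases from $1-1/\sqrt2$ to $1/2$.

To prove uniqueness, let $\al<\al_n^*$, and let $\Delta(x)>0$ be the upper $\al$-quantile of $R_F-x$. By \eqref{rep}, $R_F-x$ converges in law to $\pm\ln(\chi_{n-1}/\chi_{n-2})$ as $x\to\pm\infty$. Both limits have continuous, strictly increasing distribution functions. Their upper $\al$-quantiles are positive, because $\al<\al_n^*<1/2$. So the continuous function $\Delta$ is bounded and bounded away from $0$ on $\R$.

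Exactness means that $u=f'$ solves
\[
u(x)=\frac1{\vp z}\int_x^{x+\Delta(x)}u(t)\,dt,\qquad x\in\R .
\]
Let $u_1,u_2$ be two positive solutions, and take $\sup\Delta$ as the unit of length. By Lemma~\ref{lem:stab}(i), $u_2(t)/u_2(x)$ is bounded and bounded away from $0$ for $|t-x|\le1$. So averaging over $[x,x+\Delta(x)]$ with the weight $u_2$ is an operator $K$ that satisfies \eqref{kernel} on the whole line, with one $\ga$. It fixes $w:=u_1/u_2$. Lemma~\ref{lem:stab}(ii) with $\eta=0$ and $\ell\to\infty$ shows that $w$ is constant. In view of Theorem~\ref{th:main}(i), we arrive at the following.

\begin{theorem}\label{th:BVN}
In the BVN model, let $n\ge3$ and $\al\in(0,1/2)$. A transform exact on all of $(-1,1)$ exists if and only if $\al\le\al_n^*$. If $\al<\al_n^*$, it is unique. In particular, for $\al<1-1/\sqrt2=0.2928\ldots$ there is a unique exact transform $\Psi_{\al,n}$ for every $n\ge3$.
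\end{theorem}

\subsection{Comparison with transforms that do not depend on $n$}

We first need an expansion that is uniform in $\rho$. By \eqref{rep}, $\P_\rho(R_F-x\le\vp t)=\P(W\le0)$, where
\[
W:=\sqrt{1-\rho^2}\,\xi+\rho\chi_{n-1}-\beta\chi_{n-2},\qquad\beta:=\rho\cosh\vp t+\sinh\vp t .
\]
For $i=1,2$, the logarithm of the density of $\chi_{n-i}-\sqrt n$ is, up to a constant,
\begin{multline*}
(n-i-1)\ln(1+\vp y)-\frac y\vp-\frac{y^2}2\\
=-y^2+\vp\Big(\frac{y^3}3-(i+1)y\Big)+\vp^2\Big(\frac{(i+1)y^2}2-\frac{y^4}4\Big)+\cdots .
\end{multline*}
Use Taylor's formula for $|y|\le n^{1/10}$ and concavity for the tails. This expands the density in $L^1$, to any order in $\vp$, with coefficients that are linear combinations of derivatives of the $N(0,1/2)$ density.

Consequently, to any order, $\P(W\le0)$ is a finite linear combination of terms $\vp^j\rho^l\beta^m\,\partial_y^{l+m}\Phi(y/s)$, evaluated at $y=(\beta-\rho)/\vp$ and $s^2=1+(\beta^2-\rho^2)/2$. These terms are smooth in $(\vp,\rho,t)$ near $\vp=0$, including at $\rho=\pm1$. So $\P_\rho(R_F-x\le\vp t)$ has expansions of all orders with smooth coefficients, uniformly for $\rho\in(-1,1)$ and bounded $t$. Substituting $(\tanh^{-1}(\rho+\vp\si t)-x)/\vp$ for $t$, we obtain \eqref{edge} for every $k$, locally uniformly in $\rho$.

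The first terms are conveniently computed by cumulants. Modulo $\vp^3$, the above expansion for $\chi_{n-i}-\sqrt n$ has first three cumulants $-(2i+1)\vp/4$, $\ 1/2-\vp^2/8$ and $\vp/4$, and the others vanish. For $W$ this gives, modulo $\vp^3$,
\begin{gather*}
\ka_1=-t-\vp\,\frac{\rho(t^2-1)}2-\vp^2\Big(\frac{t^3}6-\frac{5t}4\Big),\\
\ka_2=1+\vp\rho t+\vp^2\Big(\frac{(1+\rho^2)t^2}2-\frac{\rho^2}4\Big),\qquad\ka_3=-\frac34\vp^2\rho^2t .
\end{gather*}
Thus $\P(W\le0)=\Phi\big(-\ka_1/\sqrt{\ka_2}-\ka_3(t^2-1)/6\big)+O(\vp^3)$, that is,
\begin{equation}\label{RF}
\P_\rho(R_F-x\le\vp t)=\Phi\Big(t-\frac{\vp\rho}2-\frac{\vp^2t(t^2+15-3\rho^2)}{12}\Big)+O(\vp^3).
\end{equation}
This agrees with the known cumulants of $R_F$; see \cite{vrbik}. The upper $\al$-quantile of $(R_F-x)/\vp$ is therefore
\[
\tilde t=z+\vp\rho/2+\vp^2z(z^2+15-3\rho^2)/12+O(\vp^3).
\]

Let $f'=\exp(L_0+\vp L_1)$, where $L_0'(x)=-\rho/z^2$, $\ L_1'(x)$ is a polynomial in $\rho=\tanh x$, and $L_0(0)=L_1(0)=0$. The choice $L_1=0$ gives $\Psi_\al$, for which $\Psi_\al'(\rho)=(1-\rho^2)^{1/(2z^2)-1}$. All derivatives of $L_0$ and $L_1$ are bounded on $\R$. So, uniformly in $x$ and bounded $t$, the value of $\tau_{\psi,n}$ at $R_F=x+\vp t$ is
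\[
t+\frac{\vp t^2L_0'}2+\vp^2\Big(\frac{t^2L_1'}2+\frac{t^3(L_0''+L_0'^2)}6\Big)+O(\vp^3).
\]
At $t=\tilde t$ this equals $z+\vp^2\big(e(\rho)+z^2L_1'/2\big)+O(\vp^3)$, where
\begin{align*}
e(\rho)&:=\frac{z(z^2+15-3\rho^2)}{12}-\frac{\rho^2}{2z}-\frac{z(1-\rho^2)}6+\frac{\rho^2}{6z}\\
&=\frac{z^4+13z^2-(z^2+4)\rho^2}{12z}.
\end{align*}
By \eqref{RF}, $\Err_n=\vp^2\vpi(z)\big(e(\rho)+z^2L_1'/2\big)+O(\vp^3)$. Taking $L_1'=-2e/z^2$ and integrating, we get
\begin{equation}\label{psi1}
\psi_n^{[1]}(\rho)=\int_0^\rho\Psi_\al'(r)\exp\Big\{-\frac{(z^4+12z^2-4)\tanh^{-1}r+(z^2+4)r}{6z^3\sqrt n}\Big\}\,dr .
\end{equation}
By \eqref{series}, this is indeed the transform $\psi_n^{[1]}$ of Section~\ref{general}.

For an arbitrary fixed $C^2$ transform, the same computation to first order gives $\Err_n=\frac12\vp\vpi(z)\big(\rho+z^2f''(x)/f'(x)\big)+o(\vp)$. This is $o(\vp)$ for all $\rho$ only if $\psi=\Psi_\al$. Since $e(0)>0$, we obtain the following.

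\begin{theorem}\label{th:BVN2}
In the BVN model, for each $\al\in(0,1/2)$ and uniformly in $\rho\in(-1,1)$,
\[
\Err_n(\Psi_\al,\rho)=\frac{\vpi(z)e(\rho)}n+O(n^{-3/2}),\qquad\Err_n(\psi_n^{[1]},\rho)=O(n^{-3/2}).
\]
No $C^2$ transform free of $n$ has error $o(1/n)$ for all $\rho$. The exact transforms $\Psi_{\al,n}$ satisfy \eqref{series} for every $k$; in particular, $\Psi_{\al,n}\to\Psi_\al$ locally uniformly.
\end{theorem}

As a check, take $\al=0.05$, $n=100$ and $\rho=0,\,0.5,\,0.9$. The predicted relative errors $\vpi(z)e(\rho)/(n\al)$ of $\Psi_\al$ are $0.044$, $0.043$ and $0.039$. The simulated values in \cite[Table~1]{pinelis} are $0.0473$, $0.0435$ and $0.0419$. So the term removed by \eqref{psi1} accounts for most of the error observed there.

\section{SquareV model}\label{square}

In this model $Y$ and $Z$ take the values $\pm1$, with $\P_\rho(Y=a,Z=b)=(1+ab\rho)/4$. The model is continuous and purely atomic, and $\si^2=1-\rho^2$. Let $S:=\sum Y_i$ and $T:=\sum Z_i$, and let $B$ be the number of $i$ with $Y_i=Z_i$. Then $B$ is binomial with parameters $n$ and $(1+\rho)/2$, and
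\begin{equation}\label{RV}
R=\frac{n(2B-n)-ST}{\sqrt{(n^2-S^2)(n^2-T^2)}}\quad\text{if }|S|,|T|<n.
\end{equation}
In this section $\rho$ is fixed, and constants may depend on it.

\subsection{Transforms with error $O(1/n)$ in the SquareV model}

The triple $(S,T,B)$ determines the four multinomial cell counts. Stirling's formula and Pinsker's inequality give
\[
\P_\rho(S=s,T=t,B=k)\le Cn^{-3/2}e^{-c(s^2+t^2)/n}.
\]
(If some count is below half of its mean, the factor $n^{-3/2}$ comes from the exponential smallness of the probability.)

Fix $r\ne0$ and $s$ with $|s|<n$. Let $\mathcal T$ be the set of values $t$ of $T$ compatible with $S=s$ and $R=r$. By \eqref{RV}, each $t\in\mathcal T$ determines $B$, and $r\sqrt{n^2-s^2}\sqrt{n^2-t^2}$ is a nonzero integer. So all the integers $n^2-t^2$ with $t\in\mathcal T$ have the same squarefree part. Distinct numbers $\sqrt{n^2-t^2}$ with $t\in\mathcal T$ thus differ by at least $1$. Since $t^2/n\ge n-\sqrt{n^2-t^2}$,
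\[
\sum_{t\in\mathcal T}e^{-ct^2/n}\le\frac2{1-e^{-c}} .
\]
Summing over $s$, we get $\P_\rho(R=r)\le C/n$ for all $r\ne0$. By \eqref{atom}, $d_n(\rho)=O(1/n)$.

\subsection{Comparison with transforms that do not depend on $n$}

Let $\psi$ be a fixed $C^2$ transform. By \eqref{key}, for large $n$ we have $\{\tau_{\psi,n}\le z\}=\{R\le r_n\}$, where $r_n=\rho+\vp z\si+c_1\vp^2+o(\vp^2)$ for a constant $c_1$. Put
\[
t_n:=n(1+r_n)/2,\qquad X_n:=n(1+R)/2-B,
\]
so that this event is $\{B+X_n\le t_n\}$. We shall see that $X_n$ smooths the lattice distribution of $B$ only in part. For an oscillating term of a similar kind, see G\"otze and van Zwet \cite{GZ}.

By \eqref{RV}, $|X_n|\le C(S^2+T^2)/n$. Given all the products $Y_iZ_i$, each of $S$ and $T$ is a sum of $n$ independent random signs. Hence $\E(X_n^2\mid B)\le C$. Given $B=k$, the variables $(S+T)/2$ and $(S-T)/2$ are independent sums of $k$ and $n-k$ random signs. If $k/n\to(1+\rho)/2$, then, conditionally on $B=k$,
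\[
X_n=\frac{\rho(S^2+T^2)-2ST}{4n}+o_P(1)\overset{D}\longrightarrow X:=\frac{\si^2}4(\xi_1^2-\xi_2^2),
\]
where $\xi_1,\xi_2$ are independent standard normal variables.

Take a subsequence along which the fractional parts $\{t_n\}$ tend to some $\theta\in(0,1)$. Condition on $B=\lfloor t_n\rfloor+j$ and use the local limit theorem for $B$. This gives
\begin{multline*}
\sqrt n\,\big[\P_\rho(B+X_n\le t_n)-\P_\rho(B\le t_n)\big]\\
\longrightarrow\frac{2\vpi(z)}\si\sum_{j\in\mathbb Z}\big[\P(X\le\theta-j)-1_{\{j\le0\}}\big]=\frac{2\vpi(z)}\si\,\E\lfloor\theta-X\rfloor .
\end{multline*}
The passage to the limit is justified because, by Chebyshev's inequality, the $j$th term is at most $C/(1+j^2)$ in absolute value.

Esseen's expansion for lattice distributions \cite{esseen} states that, uniformly in $t$ and with $y:=(2t-n(1+\rho))/(\si\sqrt n)$,
\[
\P_\rho(B\le t)=\Phi(y)+\frac{\vp\vpi(y)}\si\Big(\frac\rho3(y^2-1)+1-2\{t\}\Big)+o(\vp).
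\]
Combining the last two displays and using $\E X=0$, we find that along our subsequence
\begin{equation}\label{osc}
\sqrt n\,\Err_n(\psi,\rho)\longrightarrow c_2+\frac{2\vpi(z)}\si\,\E\{\theta-X\},
\end{equation}
where $c_2$ does not depend on $\theta$. This limit is not constant in $\theta$, since its first Fourier coefficient is a nonzero multiple of $\E e^{-2\pi iX}=(1+\pi^2\si^4)^{-1/2}$.

Moreover, every $\theta\in(0,1)$ occurs. Indeed, $t_n=an+b\sqrt n+c_1/2+o(1)$ with $a=(1+\rho)/2$ and $b=z\si/2>0$. If $a$ is rational, restrict $n$ to multiples of its denominator; then $b\sqrt n$ tends to infinity with increments tending to $0$. If $a$ is irrational, then over a long enough block of consecutive $n$ the points $an$ form an arbitrarily fine net modulo $1$, while $b\sqrt n$ is nearly constant on distant blocks of that length.

So, by \eqref{osc}, the sequence $\sqrt n\,\Err_n(\psi,\rho)$ has more than one limit point. Together with the bound on $d_n$, this proves the following.

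\begin{theorem}\label{th:square}
In the SquareV model, let $\al\in(0,1/2)$. The transforms of Theorem~\ref{th:main}(iii) satisfy $\Err_n(\psi_n,\rho)=O(1/n)$ for every $\rho\in(-1,1)$. For every $C^2$ transform $\psi$ free of $n$ and every $\rho\in(-1,1)$,
\[
\limsup_{n\to\infty}\sqrt n\,|\Err_n(\psi,\rho)|>0 .
\]
\end{theorem}

In particular, the transform proposed for this model in \cite{pinelis} cancels the formal Edgeworth term of order $n^{-1/2}$, but not the oscillating term of the same order.

\section{Conclusion}\label{concl}

Theorem~\ref{th:main} determines how accurate the normal approximation for a transform of $R$ can be at a given critical value. Under \eqref{cond}, which holds on compact ranges of $\rho$ for all large $n$, the only limitation is the one that applies to each value of $\rho$ separately. The error can then be made zero in continuous models with positive densities, and exponentially small whenever the distribution is not purely atomic. Under the assumptions of Theorem~\ref{th:exp}, Pinelis's transform is the large-sample limit of the exact ones, and the successive corrections to it are given by quadratures.

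In the BVN model, at all customary significance levels, the exact transform exists on the whole parameter interval and is unique for every $n\ge3$. In both the BVN and SquareV models, the accuracy obtained here is out of reach for $C^2$ transforms that do not depend on the sample size.

\end{document}
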